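# A COLUMN TEST FOR SUPPORT-INCIDENCE IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theorem 1 of *Shared-Generator Neural Flows for Zero-Support Transition Prediction* determines how much of a dictionary is fixed by the spans of prescribed groups of its columns. Its original proof has three parts: an entrywise calculation of the residual matrix group, a change of basis that reduces competing dictionaries to that group, and an intersection formula for the individual directions. We show that the third part can do the work of the other two. A competing dictionary has the correct group spans exactly when each of its columns lies in the corresponding intersection. This test and one shear prove the full theorem, including its description of nonseparating designs. The proof uses only elementary linear algebra and never constructs a change of basis between the dictionaries.

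## 1 INTRODUCTION

Take independent vectors $v_1,v_2,v_3$ and record the three planes spanned by their pairs. Which other triples produce the same labeled planes? The first vector of such a triple must lie in both planes through $v_1$, so it is a multiple of $v_1$. The same holds for the other two. The question is settled one column at a time, without a matrix relating the triples.

Anonymous (2027, Theorem 1) treats arbitrary groups, where some directions may remain mixed. The proof in Appendix A.3 of that paper starts with matrices. It verifies in each direction that preserving the coordinate subspaces is equivalent to a zero pattern. It then shows that any competing dictionary has the same image as the true one, factors it through an invertible matrix, and applies the zero pattern to that factor. Intersections enter afterward, to express the recovered lines.

The theorem requires those intersections in any case, so we compute them first. The remaining constraints have the form "column $i$ lies in subspace $r$." Collected by $r$, they describe agreement with the observations. Collected by $i$, they describe the possible columns.

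This note contributes:

- **One equivalence for both uniqueness statements.** The zero pattern and identification up to scaling are special cases of the same column test.
- **Fewer intermediate steps.** The common-image argument and the factorization disappear, and the zero pattern needs no separate verification. Table 1 records what remains.

## 2 RELATED WORK

Recovering a column by intersecting spans is a standard idea in dictionary learning (Aharon et al., 2006; Hillar & Sommer, 2015; Novikov & White, 2023), and our first step is that idea. Garfinkle & Hillar (2019) call the separation condition below the *singleton intersection property*. These works address the harder setting of unknown support labels. We keep the labels fixed and use intersections of every dimension, so the same calculation also describes the ambiguity when separation fails.

The matrix group is also known. Its zero pattern defines a structural matrix algebra (Akkurt et al., 2005). Up to transposition, it is the $S$-consistency pattern of Lachapelle & Lacoste-Julien (2022), who prove that the invertible matrices with this pattern form a group. Lachapelle et al. (2026) connect the pattern to subspace preservation through graph-preserving maps. We use none of these results, and do not need closure under products or inverses.

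Anonymous (2027) combines the dictionary and matrix statements and gives the only proof of the combined theorem known to us. We retain its intersection identity, dimension comparison, and shear. Our contribution is the shorter deduction from these ingredients.

## 3 METHOD

### 3.1 DICTIONARIES AND GROUPS

Fix integers $K,R\ge1$, write $[K]=\{1,\dots,K\}$, and let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. For $S\subseteq[K]$, put $E_S=\operatorname{span}\{e_i:i\in S\}$. Let $\mathcal D_K$ denote the invertible diagonal matrices.

A *dictionary* is an injective linear map $V:\mathbb R^K\to\mathcal F$, with columns $v_i=Ve_i$. Here $\mathcal F$ is any real vector space. The source paper takes $\mathcal F$ to be the space of vector fields on a domain. We will also take $\mathcal F=\mathbb R^K$.

For a family $\mathcal S=(S_r)_{r=1}^R$ of subsets of $[K]$, set

$$
W_r=V(E_{S_r}),\qquad \mathcal I_i=\{r:i\in S_r\},\qquad C_i=\{j:\mathcal I_i\subseteq\mathcal I_j\}.
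$$

Thus $j\in C_i$ means that every support containing $i$ also contains $j$. The family *covers* if every $\mathcal I_i$ is nonempty, equivalently $\bigcup_rS_r=[K]$. It *separates* if $C_i=\{i\}$ for every $i$.

### 3.2 COMPARISON WITH THE ORIGINAL PROOF

Table 1 counts only the steps needed for the theorem. It excludes the source paper's additional results on blocks, noise, and hidden supports.

**Table 1:** Steps in Anonymous (2027, Appendix A.3) and their status here.

| Original step | Status here |
|---|---|
| Derive each forbidden zero from a support containing $i$ but not $j$ | Special case of Eq. (4) |
| Conversely, derive subspace containment from the zero pattern | Same special case |
| Sum the $W_r$ to show that two dictionaries share an image | Removed |
| Factor $\widetilde V=VB$ and place $B$ in the residual group | Removed |
| Intersect the group subspaces | Kept |
| Turn containment into equality by dimension | Kept |
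| Exhibit a shear when separation fails | Kept |

The only added step is to regroup the pairs $(i,r)$ with $i\in S_r$.

## 4 WHICH DICTIONARIES HAVE THE SAME GROUP SPANS?

**Theorem 1 (Anonymous, 2027).** *Let $V$ be a dictionary and let $\mathcal S$ cover. The residual group $\mathcal G_{\mathcal S}=\{B\in GL(K):B(E_{S_r})=E_{S_r}\text{ for all }r\}$ is given by*

$$
\mathcal G_{\mathcal S}=\{B\in GL(K):B_{ji}=0\text{ whenever }\mathcal I_i\not\subseteq\mathcal I_j\}. \tag{1}
$$

*It equals $\mathcal D_K$ if and only if $\mathcal S$ separates. In that case, each dictionary $\widetilde V:\mathbb R^K\to\mathcal F$ with $\widetilde V(E_{S_r})=W_r$ for all $r$ has the form $V\Lambda$ with $\Lambda\in\mathcal D_K$, and*

$$
\operatorname{span}(v_i)=\bigcap_{r\in\mathcal I_i}W_r\qquad\text{for all }i. \tag{2}
$$

*Remark (What the proof tests).* Equation (4) below is the column test. It holds with or without separation. Apart from linear independence, the observations impose no condition linking different columns.

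*Proof.* An injective map commutes with the intersection of a nonempty family of sets. By the definition of $C_i$,

$$
\bigcap_{r\in\mathcal I_i}W_r=V\Big(\bigcap_{r\in\mathcal I_i}E_{S_r}\Big)=V(E_{C_i}). \tag{3}
$$

For any dictionary $U:\mathbb R^K\to\mathcal F$, the vectors $Ue_i$ with $i\in S_r$ are independent, and there are $|S_r|=\dim W_r$ of them. They span $W_r$ exactly when they lie in it. Hence

$$
\begin{aligned}
U(E_{S_r})=W_r\ \text{ for all }r
&\iff Ue_i\in W_r\ \text{ whenever }i\in S_r\\
&\iff Ue_i\in V(E_{C_i})\ \text{ for all }i.
\end{aligned} \tag{4}
$$

When $V$ is the identity of $\mathbb R^K$ and $U=B$, this is Eq. (1).

If every $C_i=\{i\}$, then Eq. (1) reads $\mathcal G_{\mathcal S}=\mathcal D_K$, and Eq. (3) is Eq. (2). Equation (4) gives $\widetilde Ve_i=d_iv_i$, where $d_i\ne0$ by injectivity, so $\widetilde V=V\operatorname{diag}(d_1,\dots,d_K)$.

Otherwise some $C_i$ contains an index $j\ne i$. The nondiagonal matrix $I+e_je_i^\top$ has determinant one and lies in $\mathcal G_{\mathcal S}$ by Eq. (1). ∎

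### 4.1 CHECKING WHERE THE PREMISES ENTER

The following examples are not needed for the proof. They show that its uses of coverage, injectivity, and finite dimension cannot simply be deleted.

**Coverage.** This makes the family in Eq. (3) nonempty. The source paper's example is $K=1$ with only empty supports. Then $C_1=\{1\}$, but every $W_r$ is zero and the column is unconstrained.

**Injectivity.** Take $v_1,v_2$ independent and $v_3=v_1+v_2$, with all three pairs as supports. The family separates, yet all three spans are the same plane. Equation (2) fails.

**Finite dimension.** Index coordinates and groups by $\mathbb Z$, use finitely supported sequences, and put $S_r=\{j:j\ge r\}$. Then $\mathcal I_i\subseteq\mathcal I_j$ exactly when $i\le j$. The invertible shift $Be_i=e_{i+1}$ has the zero pattern in Eq. (1), but maps $E_{S_r}$ onto the smaller space $E_{S_{r+1}}$.

## 5 LIMITATIONS

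The original proof is already short and elementary, so the saving is modest. Our claim of simplicity is the removal of steps in Table 1, and we do not claim that no shorter proof exists. As in the original theorem, the subspaces are exact and their support labels are known. We do not reprove the source paper's separate noisy and finite-duration bounds.

## 6 CONCLUSION

The intersections that recover the true columns also specify every admissible competing column. Computing them first gives the residual group and dictionary identification together. Since the argument never factors one dictionary through another, its columnwise reasoning also applies when only the columns within each group are independent (Appendix A).

## AI USE STATEMENT

An AI system developed and wrote this note. The proofs are given in full and have not been machine-checked.

## A IDENTIFICATION WITHOUT GLOBAL INJECTIVITY

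Anonymous (2027, Appendix A.3) notes that evaluating fields at finitely many states can preserve independence within each group while losing it globally. Equation (3) may then fail. The intersections themselves still decide identification. Theorem 1 does not depend on this extension.

**Proposition 1 (Groupwise independent columns).** *Let $\mathcal S$ cover, and let $V:\mathbb R^K\to\mathcal F$ be linear and injective on each $E_{S_r}$. Put $v_i=Ve_i$, $W_r=V(E_{S_r})$, and $M_i=\bigcap_{r\in\mathcal I_i}W_r$. The following are equivalent:*

*(a) $M_i=\operatorname{span}(v_i)$ for every $i$.*

*(b) Every linear $U:\mathbb R^K\to\mathcal F$ with $U(E_{S_r})=W_r$ for all $r$ equals $V\Lambda$ for some $\Lambda\in\mathcal D_K$.*

*Remark (More directions than dimensions).* Let $v_1,v_2,v_3$ be a basis of $\mathbb R^3$, let $v_4$ be their sum, and use supports $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$. Any three columns are independent, so the two observed planes through each column are distinct and (a) holds. All four directions are identified, although $V$ cannot be cancelled from a factorization $U=VB$.

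*Proof.* Assume (a), and let $U$ have the prescribed spans. Then $Ue_i\in M_i=\operatorname{span}(v_i)$. Since $\dim W_r=|S_r|$, the map $U$ is injective on each $E_{S_r}$. Coverage gives $Ue_i\ne0$, which proves (b).

If (a) fails, choose $i$ and $f\in M_i\setminus\operatorname{span}(v_i)$. For $r\in\mathcal I_i$, let $c_r$ be the coefficient of $v_i$ when $f$ is expanded in the basis $(v_j)_{j\in S_r}$ of $W_r$. Choose a real $t\ne0$ with $1+tc_r\ne0$ for these finitely many $r$. Define $U$ by replacing $v_i$ with $v_i+tf$ and keeping the other columns.

Groups that omit $i$ are unchanged. For $r\in\mathcal I_i$, the new column lies in $W_r$ and has a nonzero coefficient on $v_i$, so the group's columns still form a basis of $W_r$. Thus $U$ has the prescribed spans, but $Ue_i\notin\operatorname{span}(v_i)$, and (b) fails. ∎
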